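# Local energy statistics with discrete and singular couplings: the limits of the local REM conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract:** Bovier and Kurkova proved the local REM conjecture for spin glasses whose couplings have a characteristic function $\phi(t)=O(1/t)$, and did not expect it to hold for discrete couplings. We show that in $p$-spin models it holds for certain fixed discrete laws, and for $p\ge3$ we find the exact threshold. Let the couplings be symmetric, with $\mathbb P(|J|=x_k)\sim ak^{-p}$ and $x_k\in[1,2]$. An entropy count gives an explicit constant $a_p$. If $p\geq 3$ and $a>a_p$, the conjecture holds at each fixed energy for almost every choice of the $x_k$. If $a<a_p$, it fails at almost every energy for every choice. For $p=2$ the positive statement holds when $a>9a_2/2$, and we prove that $a_2$ is not the threshold. For centred couplings of finite variance we also prove the conjecture at fixed energies under logarithmic conditions on $\phi$ of optimal order, in the $p$-spin models with $p\ge2$ and in the Edwards–Anderson model in dimension $d\ge2$.

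## 1. Introduction.

Consider $N$ Ising spins with Hamiltonian

$$H_N(\sigma)=\sum_{A\in\mathcal A_N}J_A\sigma_A,\qquad \sigma_A=\prod_{i\in A}\sigma_i,\tag{1.1}$$

where $\mathcal A_N$ is a family of $M$ sets of sites and the $J_A$ are i.i.d. Bauke and Mertens [BaMe] conjectured that, near a fixed energy $E$, the values of $M^{-1/2}H_N$ look like those of the random energy model (REM). On the scale of their spacing they should form a Poisson process, and neighbouring levels should come from uncorrelated configurations.

For number partitioning this was proved at $E=0$ in [BCP]. It was proved at all fixed energies in [BCMN1], for weights with finite variance and a density in $L^{1+\epsilon}$. Bovier and Kurkova [BK] proved it for $p$-spin and short range models, assuming a third moment and the decay $|\phi(t)|=O(1/|t|)$ of the characteristic function of the couplings. Later work let the energy grow [BCMN2] or thinned the configuration space [BGK, CF]. To our knowledge, every proof of the conjecture for a fixed coupling law requires a density.

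Bovier and Kurkova remark that their decay assumption is not optimal, but that discrete laws should be out of reach. This raises two questions: (i) can a discrete law satisfy the conjecture? (ii) how much decay is really needed?

Our main result answers the first question. Take the $p$-spin model with a fixed symmetric law such that $\mathbb P(|J|=x_k)\sim ak^{-p}$, where $x_k\in[1,2]$. A sample of the couplings then contains of order $N$ different values. Each energy is an integer combination of these values, and the coefficients carry an entropy of at most $(s+o(1))N$, with an explicit $s=s(a,p)$. Let $a_p$ be the value of $a$ at which $s=\log2$. We prove the following.

- If $p\ge2$ and $a<a_p$, the local level process is asymptotically empty at almost every energy, whatever the $x_k$.
- If $p\ge3$ and $a>a_p$, the conjecture holds at each fixed energy for almost all $(x_k)$.
- In the Sherrington–Kirkpatrick (SK) model, $p=2$, the same is true for $a>9a_2/2$. However, for $a$ slightly above $a_2$ the conjecture still fails on a set of energies of positive measure.

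Only the tail of the masses matters. Hence the conjecture holds for discrete laws that are arbitrarily close in total variation to a $\pm J$ law, and whose entropy is arbitrarily close to one bit. The case $a=a_p$ for $p\geq 3$ and the exact SK threshold remain open.

For the second question we take centred couplings of finite variance. In the $p$-spin models with $p\ge2$ no decay is needed: it suffices that $(\log t)^{p-1}(1-|\phi(t)|)\to\infty$. In the Edwards–Anderson model in dimension $d\ge2$ it suffices that $(\log t)^{1/(2d)}|\phi(t)|\to0$. Counterexamples show that "$\to\infty$" cannot be replaced by "is bounded away from zero", nor "$\to0$" by "is bounded".

The closest earlier result is the transition in integer partitioning at one bit per weight [BCP], where the law of the weights changes with $N$. Counting bounds are also known to be sharp in pooled data problems [SC]. We take from [BK] the Poisson criterion and the classification of tuples of configurations by rank and sign patterns. The idea that atoms in generic position can replace Cramér's condition appears in work on Edgeworth expansions [AP]. The occupancy asymptotics in Section 3.1 go back to Karlin [Ka]. The estimator in Section 3.2 is that of Kesten and Stigum [KS], used with sparse side information as in [JM].

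Section 2 contains two abstract theorems, one for Fourier conditions and one for discrete laws, together with a converse. Section 3 applies them to the models.

## 2. Abstract theorems.

The couplings are centred, with variance $v\in(0,\infty)$, and $g$ is the centred Gaussian density of variance $v$. We write $c,C$ for positive constants independent of $N$. All estimates are meant for large $N$.

The vectors $\tau=(\sigma_A)_{A\in\mathcal A_N}$ form a subgroup $\mathcal C$ of $\{-1,1\}^M$. We call them configurations too, and write

$$H(\tau)=\sum_AJ_A\tau_A,\qquad Y=M^{-1/2}H,\qquad R(\tau,\tau')=M^{-1}\sum_A\tau_A\tau'_A .$$

Let $\Sigma_N=\mathcal C$, except that $\tau$ and $-\tau$ are identified when $E=0$ and both lie in $\mathcal C$. Put $\delta_N=(2g(E)|\Sigma_N|)^{-1}$. We say that the *REM property holds at $E$* if both of the following hold:

- The process $\mathcal P_N=\sum_{\tau\in\Sigma_N}\delta_{\{|Y(\tau)-E|/\delta_N\}}$ converges weakly to the standard Poisson process on $\mathbb R_+$.
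- For all $b,\epsilon>0$, with probability tending to one, any two different elements of $\Sigma_N$ with $|Y-E|<b\delta_N$ have $|R|\le\epsilon$.

**Theorem 2.1** ([BK, Theorem 2.1]). *For each $N$, let $(V_{i,N})_i$ be a finite family of non-negative random variables. Suppose that, for all $\ell$ and $b_1,\dots,b_\ell>0$, the sum of $\mathbb P(V_{i_j,N}<b_j\text{ for all }j)$ over distinct $i_1,\dots,i_\ell$ tends to $b_1\cdots b_\ell$. Then $\sum_i\delta_{V_{i,N}}$ converges weakly to the standard Poisson process on $\mathbb R_+$.*

Let $\bar{\mathcal C}=\mathcal C\cup(-\mathcal C)$. For a tuple $\underline\tau$ of elements of $\bar{\mathcal C}$, let $|\underline\tau|$ be the number of $A$ at which some member equals $-1$.

**Assumptions A.** *We have $N\le M\le N^C$ and $|\mathcal C|\ge2^{N-1}$. Moreover:*

*(i) For each $\eta>0$, the fraction of $\tau\in\mathcal C$ with $|\sum_A\tau_A|>\eta M$ is exponentially small in $N$.*

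*(ii) At most $e^{\epsilon(\theta)N}$ elements of $\bar{\mathcal C}$ have $|\tau|\le\theta M$, where $\epsilon(\theta)\to0$ as $\theta\downarrow0$.*

These are in force throughout the section. For $\underline\tau\in\mathcal C^\ell$ and a pattern $\xi\in\{-1,1\}^\ell$, let $m_\xi$ be the number of $A$ with $(\tau^1_A,\dots,\tau^\ell_A)=\xi$. Then

$$m_\xi=2^{-\ell}\sum_{I\subset\{1,\dots,\ell\}}\ \sum_A\ \prod_{i\in I}\xi_i\tau^i_A .$$

If $\underline\tau$ is uniform, so is $\prod_{i\in I}\tau^i$ for each $I\neq\emptyset$. By A(i), all but a fraction $e^{-cN}$ of the tuples are therefore *balanced*, meaning that every $m_\xi\ge2^{-\ell-1}M$. Likewise, if $\eta_N\to0$ slowly enough, all but a fraction $e^{-\sqrt N}$ are *regular*, meaning that every $|m_\xi/M-2^{-\ell}|\le\eta_N$. We call a tuple *admissible* if $\tau^i\ne\pm\tau^j$ for $i\neq j$. Regular tuples are admissible.

Set $\Delta=\sqrt M/|\Sigma_N|$ and $H(\underline\tau)=(H(\tau^i))_{i\le\ell}$. For fixed $b_1,\dots,b_\ell>0$, let

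$$F_h(y)=\prod_{i=1}^\ell\frac{\mathbf 1\{|y_i-E\sqrt M|<b_ih\}}{2b_ih}.$$

Write $\mathbf E$ for the average over the couplings and over a uniform $\underline\tau\in\mathcal C^\ell$. When $E\ne0$, the energies of $\tau$ and $-\tau$ cannot both be near $E$. So the hypothesis of Theorem 2.1 for $\mathcal P_N$ reads

$$M^{\ell/2}\,\mathbf E\big[\mathbf 1_{\{\underline\tau\text{ admissible}\}}F_\Delta(H(\underline\tau))\big]\to g(E)^\ell .\tag{2.1}$$

As in [BK], we need one fact from linear algebra:

$$\text{a linear form mapping }\{-1,1\}^r\text{ into }\{-1,1\}\text{ is }\pm\text{ a coordinate.}\tag{2.2}$$

Indeed, its coefficients satisfy $\sum|a_i|=1=\sum a_i^2$.

**Lemma 2.2.** *Let $h=h_N\to0$, and suppose that for all $K,\theta>0$*

$$\sqrt M\int_1^{K/h}|\phi(t)|^{\theta M}dt\to0.\tag{2.3}$$

*Then $\int_0^{K/h}|\phi|^{\theta M}=O(M^{-1/2})$. Moreover, $M^{\ell/2}\,\mathbb E F_h(H(\underline\tau))\to g(E)^\ell$ uniformly over regular tuples.*

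*Proof.* If $|\phi(t_0)|=1$ for some $t_0>0$, then $|\phi|$ is periodic, and each period contributes at least $cM^{-1/2}$ to the integral. So (2.3) forces $|\phi(t)|\le e^{-ct^2}$ on $[0,1]$. This gives the first claim.

The indicator of a box lies between two continuous integrable functions that have compactly supported Fourier transforms and arbitrarily close integrals (the Beurling–Selberg functions). For such a function $f$,

$$\frac{M^{\ell/2}}{h^{\ell}}\,\mathbb Ef\Big(\frac{H(\underline\tau)-E\sqrt M\,\mathbf 1}h\Big)=\frac{M^{\ell/2}}{(2\pi)^\ell}\int\hat f(ht)\,e^{-iE\sqrt M\sum_jt_j}\prod_\xi\phi(\xi\cdot t)^{m_\xi}\,dt .$$

Where all $|\xi\cdot t|\le1$, the integrand is bounded by $Ce^{-cM|t|^2}$. After rescaling $t$ by $\sqrt M$, dominated convergence shows that this region contributes $g(E)^\ell\int f+o(1)$.

Where $|\xi\cdot t|>1$ for some $\xi$, complete $\xi$ to a basis of sign vectors, and use the scalar products with this basis as variables. The integral is bounded by a product of $\ell$ one-dimensional integrals. One of them is $o(M^{-1/2})$ and the others are $O(M^{-1/2})$. ◇

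Our first theorem involves only averages of powers of $|\phi|$. Put

$$Q_K(m)=\Delta\int_0^{K/\Delta}|\phi(t)|^m\,dt .$$

**Theorem 2.3.** *Assume (2.3) with $h=\Delta$. Assume also that for all $K>0$ and $k\geq1$ there is $\theta>0$ such that*

$$\sum_{\underline\tau\in\bar{\mathcal C}^k:\ 0<|\underline\tau|\le\theta M}Q_K(|\underline\tau|)\to0.\tag{2.4}$$

*Then the REM property holds at $E$.*

*Proof.* We show that admissible tuples which are not regular contribute $o(1)$ to (2.1). With Lemma 2.2 this proves (2.1). For $\ell=2$ it also proves the statement on $R$.

Fix a small $\theta>0$, depending on $\ell$. Given $\underline\tau$, let $W\subset\mathbb R^\ell$ be the span of the patterns with $m_\xi\ge\theta M$. Put $r=\dim W\geq1$ and $D=\sum_{\xi\notin W}m_\xi\le2^\ell\theta M$. There are finitely many possible $W$, and we treat each separately. Esseen's concentration inequality [TV, Section 7.3] gives

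$$\mathbb EF_\Delta(H(\underline\tau))\le C\int_{[-1/\Delta,1/\Delta]^\ell}\prod_\xi|\phi(\xi\cdot t)|^{m_\xi}dt .$$

If $r=\ell$, this is $O(M^{-\ell/2})$ by Lemma 2.2. Non-regular tuples form a vanishing fraction, so these contribute $o(1)$.

Let $r<\ell$. Choose a unit vector $e\perp W$ with $\xi\cdot e\ne0$ for all patterns $\xi\notin W$, and integrate first along $e$. Hölder's inequality with exponents $D/m_\xi$ bounds the integral of the factors with $\xi\notin W$ by $CQ_\ell(D)/\Delta$. (For $D=0$ this bound is trivial.) The other directions orthogonal to $W$ give $C\Delta^{-(\ell-r-1)}$, and the directions in $W$ give $CM^{-r/2}$. Since $\sqrt M/\Delta\le|\mathcal C|$, the contribution of $W$ to (2.1) is at most

$$C\,|\mathcal C|^{-r}\sum_{\underline\tau}Q_\ell(D),\tag{2.5}$$

where the sum runs over the admissible tuples with this $W$.

Choose a set $I$ of $r$ coordinates onto which $W$ projects bijectively, and call $(\tau^i)_{i\in I}$ the base. There are two cases.

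Suppose that $W\cap\{-1,1\}^\ell$ projects onto all of $\{-1,1\}^I$. By (2.2), $W$ is given by equations $y_j=\epsilon_jy_{i(j)}$ for $j\notin I$, with $\epsilon_j=\pm1$ and $i(j)\in I$. The tuple $\underline\tau'=(\epsilon_j\tau^j\tau^{i(j)})_{j\notin I}$ lies in $\bar{\mathcal C}^{\ell-r}$ and has $|\underline\tau'|=D$. Together with the base it determines $\underline\tau$. Admissibility gives $D>0$, so (2.5) tends to zero by (2.4).

Suppose instead that some pattern in $\{-1,1\}^I$ is missed. It occurs at most $D$ times in the base, so the base is not balanced. There are at most $e^{-cN}|\mathcal C|^r$ such bases, with $c$ independent of $\theta$. Two tuples with the same base and the same $W$ differ at no more than $2^{\ell+1}\theta M$ sets $A$. By A(ii) and the bound $Q_\ell\le\ell$, (2.5) is at most $C\exp(-cN+\ell\,\epsilon(2^{\ell+1}\theta)N)$. This tends to zero if $\theta$ is small. ◇

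We turn to discrete laws. Let $(w_k)_{k\ge1}$ be a probability vector, let $x\in[1,2]^{\mathbb N}$, and put

$$J_A=\varepsilon_Ax_{\kappa_A}.\tag{2.6}$$

Here the $\varepsilon_A$ are uniform signs, the labels $\kappa_A$ have law $w$, and all are independent. Write $\omega=(\varepsilon,\kappa)$ and $n_k=\#\{A:\kappa_A=k\}$. Then

$$H(\tau)=\sum_kx_kS_k(\tau),\qquad S_k(\tau)=\sum_{A:\,\kappa_A=k}\varepsilon_A\tau_A .$$

Call $\tau$ *degenerate* if $S(\tau')=\pm S(\tau)$ for some $\tau'\ne\pm\tau$ in $\mathcal C$. This event does not involve $x$, and its probability does not depend on $\tau$.

The sequence $x$ is a fixed parameter of the law. The words "almost every $x$" and the symbol $\mathbb E_x$ refer to product Lebesgue measure on $[1,2]^{\mathbb N}$.

We will often use *Poissonisation*. Split $\mathcal A_N$ into a bounded number of classes, and count how often each value of $(\varepsilon_A,\kappa_A)$ occurs in each class. These counts are distributed as independent Poisson variables with the same means, conditioned on the class totals. The conditioning has probability at least $N^{-C}$. So, in an upper bound on a probability, we may treat the counts as independent Poisson variables at the price of a factor $N^C$.

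**Theorem 2.4.** *Assume that $c\le Mw_k\le C$ for $N<k\le2N$, and that $\mathbb P(\tau\text{ is degenerate})\le e^{-N^\beta}$ for some $\beta>0$. Then, for each $E$, the REM property holds at $E$ for almost every $x$.*

**Remark:** Averaging over $x$ makes the energies smooth, but it does not give a statement about a fixed law. We therefore estimate a second moment in $x$, using two independent samples of the couplings that share their atoms.

*Proof.* Let $h=e^{-(\log N)^2}$. Let $\mathcal G$ be the event that $\underline\tau$ is admissible and has no degenerate member. By monotonicity, it is enough to consider rational $b_i$, $K$ and $\theta$.

*Step 1: windows of width $h$.* Since $\phi(t)=\sum_k w_k\cos(tx_k)$,

$$|\phi(t)|^{\theta M}\le\exp\Big(-c\theta\sum_{N<k\le2N}(1-|\cos tx_k|)\Big).$$

The $\mathbb E_x$-mean of the right side is exponentially small, uniformly in $t\ge1$. So the left side of (2.3) has summable means, and (2.3) holds for almost every $x$.

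We have $F_h\le Ch^{-\ell}$. The probability that $\underline\tau$ is not regular or has a degenerate member is at most $e^{-\sqrt N}+\ell e^{-N^\beta}$. Lemma 2.2 therefore gives, for almost every $x$,

$$M^{\ell/2}\,\mathbf E[\mathbf 1_{\mathcal G}F_h(H(\underline\tau))]\to g(E)^\ell .\tag{2.7}$$

*Step 2: from $h$ to $\Delta$.* Put $Z(x)=\mathbf E[\mathbf 1_{\mathcal G}(F_\Delta-F_h)(H(\underline\tau))]$. We claim that

$$\mathbb E_xZ^2\le Ch.\tag{2.8}$$

Take two independent copies $(\omega,\underline\tau)$ and $(\omega',\underline\tau')$. They give integer vectors $S^1,\dots,S^{2\ell}$ and energies $\langle x,S^i\rangle$. Let $\Psi$ be the $\mathbb E_x$-mean of $(F_\Delta-F_h)^{\otimes2}$ evaluated at these energies. Then $\mathbb E_xZ^2$ is the expectation of $\mathbf 1_{\mathcal G\cap\mathcal G'}\Psi$.

Call $I\subset\{1,\dots,2\ell\}$ *rich* if each $\xi\in\{-1,1\}^I$ equals $(S^i_k)_{i\in I}$ for at least three labels $k$ with $n_k=n'_k=1$. Let $\mathcal B_I$ be the event that $I$ is not rich, or that $n_k\equiv n'_k\pmod 2$ for all $k$. This event depends only on $\omega$, $\omega'$ and the configurations indexed by $I$. It satisfies

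$$\mathbb P(\mathcal B_I)\le e^{-cN}.\tag{2.9}$$

To see this, fix two balanced tuples, split $\mathcal A_N$ according to their patterns, and Poissonise. The labels $k\in(N,2N]$ become independent. With probability bounded below, each of them has $n_k=n_k'=1$ and shows a prescribed pattern. The same holds for the outcome $n_k=1$, $n'_k=0$. This proves (2.9).

Suppose first that $\{1,\dots,2\ell\}$ is rich. Under $\mathbb E_x$, the characteristic function of the $2\ell$ energies is bounded by $\prod_\xi\min(1,2/|\xi\cdot t|)^3$, with $\xi$ running over a basis of sign vectors. So the energies have a joint density whose Lipschitz constant depends only on $\ell$. The function $(F_\Delta-F_h)^{\otimes2}$ has integral zero, $L^1$-norm at most $4$, and a support of diameter $O(h)$. Hence $|\Psi|\le Ch$.

Otherwise, choose $I$ such that $(S^i)_{i\in I}$ is a basis of the span of all the $S^i$, and let $r=|I|$. These vectors have an $r\times r$ minor that is a non-zero integer. Thus the corresponding energies have a joint density bounded by $1$, and

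$$|\Psi|\le C\Delta^{-(2\ell-r)} .$$

On $\mathcal G\cap\mathcal G'$, the event $\mathcal B_I$ must now occur. This is clear if $I$ is not rich. If $I$ is rich, then $r<2\ell$, and (2.2) gives $S^j=\pm S^i$ for some $j\notin I$ and $i\in I$. On $\mathcal G\cap\mathcal G'$ the indices $i$ and $j$ must belong to different copies. This forces $n_k\equiv n'_k \pmod 2$ for all $k$.

Fix $\omega$, $\omega'$ and the configurations indexed by $I$. A vector $S^j$ in the span is determined by $r$ of its coordinates, which are integers in $[-M,M]$. A non-degenerate configuration is determined up to sign by its vector $S$. So there are at most $N^C$ choices for the remaining configurations. By (2.9), this case contributes at most

$$N^Ce^{-cN}(\Delta|\mathcal C|)^{-(2\ell-r)}\le N^Ce^{-cN}.$$

This proves (2.8). It follows that $\sum_NM^\ell\,\mathbb E_xZ^2<\infty$, so for almost every $x$ (2.7) holds with $\Delta$ in place of $h$. By Theorem 2.1, the points of $\mathcal P_N$ that come from non-degenerate configurations converge to the Poisson process.

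*Step 3: the remaining points.* Outside an event of probability $e^{-cN}$, some $n_k$ equals $1$. Then no $S(\tau)$ vanishes, and two proportional vectors $S$ agree up to sign. Under $\mathbb E_x$, a single energy therefore has a density bounded by $1$. So do the two energies of an admissible non-degenerate pair.

Consider the event that the window $|H-E\sqrt M|<b\Delta$ contains a degenerate configuration, or an admissible non-degenerate pair with $|R|>\epsilon$. The $\mathbb E_x$-mean of its probability is at most

$$e^{-cN}+C\Delta|\mathcal C|\,e^{-N^\beta}+C(\Delta|\mathcal C|)^2e^{-cN}.$$

This is summable, since $\Delta|\mathcal C|\le2\sqrt M$. So the probability tends to zero for almost every $x$. ◇

For the converse, let $\mathcal N_N$ be the number of different values of $H$.

**Lemma 2.5.** *(i) If $\sum_N\mathbb E\mathcal N_N/|\mathcal C|<\infty$, then $\mathcal P_N$ converges to the empty process for almost every $E$.*

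*(ii) If the REM property holds at almost every $E$, then $\mathbb E\mathcal N_N/|\mathcal C|\to1$.*

*Proof.* For every $b>0$,

$$\int\mathbb P\big(\exists\tau:\ |Y(\tau)-E|<b/|\mathcal C|\big)\,dE\le2b\,\mathbb E\mathcal N_N/|\mathcal C| .$$

Summing over $N$ gives (i). In (ii) the integrand tends to $1-e^{-2bg(E)}$. Apply Fatou's lemma, divide by $2b$, and let $b\downarrow0$. ◇

## 3. Examples.

### 3.1. $p$-spin models with discrete couplings.

Let $\mathcal A_N$ consist of all $M=\binom Np$ sets of $p\ge2$ sites. Suppose that $\sigma$ has $uN$ negative spins. Comparing sampling with and without replacement gives

$$M^{-1}\#\{A:\sigma_A=-1\}=\tfrac12\big(1-(1-2u)^p\big)+O(u/N).\tag{3.1}$$

This yields A(i). It also shows that an element of $\bar{\mathcal C}$ with small $|\tau|/M$ equals $(\sigma_A)$ for some $\sigma$ with small $u$, which yields A(ii).

Take the law (2.6) with $k^pw_k\to a\in[0,\infty)$. Let $\mathfrak h_n$ be the entropy, in natural units, of the binomial law $B(n,1/2)$. Define

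$$\nu_n=\frac{\Gamma(n-1/p)}{p\,\Gamma(1-1/p)\,n!},\qquad\gamma=\Big(\frac a{p!}\Big)^{1/p}\Gamma(1-1/p),\qquad s=\gamma\sum_{n\ge1}\nu_n\mathfrak h_n .$$

The $\nu_n$, $n\geq1$, form a probability law with generating function $1-(1-z)^{1/p}$. We have $s=\log2$ exactly when $a$ equals

$$a_p=p!\,(\log2)^p\Big(\sum_{n\ge1}\frac{\Gamma(n-1/p)}{p\,n!}\,\mathfrak h_n\Big)^{-p}.$$

**Theorem 3.1.** *Let the couplings be given by (2.6), with $k^pw_k\to a\in[0,\infty)$.*

*(i) Let $p\ge2$ and $a<a_p$. Then, for every $x$, the process $\mathcal P_N$ converges to the empty process for almost every $E$.*

*(ii) Let $p\ge3$ and $a>a_p$, or let $p=2$ and $a>\frac92a_2$. Then, for each $E$, the REM property holds at $E$ for almost every $x$.*

**Remark:** By Fubini's theorem, in case (ii) almost every $x$ gives a single discrete law with the REM property at almost every energy. These energies can be taken to include any prescribed countable set.

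Given $(n_k)$, the $S_k(\tau)$ are independent sums of $n_k$ uniform signs. Let $\pi$ be their joint law and put $\mathcal I=-\log\pi(S(\tau))$. Let $\mathcal K$ be the number of labels with $n_k>0$, and $\mathcal K_n$ the number with $n_k=n$.

**Proposition 3.2.** *Fix $\eta>0$ and $n\ge1$. With probability at least $1-e^{-cN}$, the ratios $\mathcal I/N$, $\mathcal K/N$ and $\mathcal K_n/N$ are within $\eta$ of $s$, $\gamma$ and $\gamma\nu_n$ respectively.*

*Proof.* Write $\mathcal I=\sum_k\mathcal I_k$, with one term for each label. If $n_k>0$, then $\mathcal I_k\ge\log2$. So each of the three quantities has the form $\sum_kX_k$ with $0\le X_k\le2\mathcal I_k$.

After Poissonisation the $X_k$ are independent, and the law of $X_k$ depends only on $\lambda=Mw_k$. Moreover $\mathbb Ee^{\mathcal I_k}=\mathbb E(n_k+1)=1+\lambda$. By Jensen's inequality,

$$|\log\mathbb E_\lambda e^{tX}|\le2|t|\log(1+\lambda)\qquad(|t|\le1/2).$$

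Put $\lambda(y)=ay^{-p}/p!$. Dominated convergence shows that

$$N^{-1}\log\mathbb Ee^{t\sum_k X_k}\to\int_0^\infty\log\mathbb E_{\lambda(y)}e^{tX}\,dy,$$

and that the limit has derivative $\int_0^\infty\mathbb E_{\lambda(y)}X\,dy$ at $t=0$. Since $\int_0^\infty e^{-\lambda(y)}\lambda(y)^n/n!\,dy=\gamma\nu_n$, this derivative is $s$, $\gamma$ or $\gamma\nu_n$ respectively. The exponential Chebyshev inequality finishes the proof. ◇

*Proof of Theorem 3.1 (i).* At most $e^{(s+\eta)N}$ vectors have $\pi$-probability $e^{-(s+\eta)N}$ or more. Hence

$$\mathbb E\mathcal N_N\le e^{(s+\eta)N}+|\mathcal C|e^{-cN}.$$

Choose $\eta<\log2-s$ and apply Lemma 2.5 (i). ◇

For part (ii) we need three elementary facts. With $\Lambda_n=1+\frac12+\dots+\frac1n$, they are

$$\tfrac12\log(\pi n)\le\mathfrak h_n,\qquad \mathfrak h_n\le\tfrac12\log(1+\tfrac92n),\qquad\sum_n\nu_n\Lambda_n=p.\tag{3.2}$$

For the first, $\mathfrak h_n$ is at least minus the logarithm of the collision probability $\binom{2n}n4^{-n}\le(\pi n)^{-1/2}$. The second is immediate for $n\le1$. For $n\ge2$ it follows from the standard bound $\frac12\log(2\pi e(\mathrm{Var}+\frac1{12}))$ on the entropy of an integer-valued variable. For the third, insert $\Lambda_n=\int_0^1\frac{1-z^n}{1-z}dz$; the sum becomes $\int_0^1(1-z)^{1/p-1}dz=p$.

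The next proposition gives two bounds on the probability of a coincidence. The first serves for close pairs and the second for distant ones. Let $\mathcal T=\{\mathcal I\ge(s-\eta)N,\ \mathcal K\le(\gamma+\eta)N\}$.

**Proposition 3.3.** *Let $a>0$. Let $\tau,\tau'$ come from spin configurations that differ at $uN$ sites, where $1/N\le u\le1/2$. Put $q=1-2u$ and $\vartheta=(1-q^p)/2$. Then, uniformly in $u$,*

$$\mathbb P\big(S(\tau')=\pm S(\tau)\big)\le\exp\big(-(1-o(1))(4\vartheta/9)^{1/p}sN\big).\tag{3.3}$$

*If $q\le4/5$, then also*

$$\mathbb P\big(S(\tau')=\pm S(\tau),\ \mathcal T\big)\le N^Ce^{-(s-\eta)N}(1-q^p)^{-(\gamma+\eta)N}.\tag{3.4}$$

*Proof.* We may take $\tau=\mathbf 1$. Split $\mathcal A_N$ into two classes according to the sign of $\tau'_A$, and Poissonise.

Each of the events $S(\tau')=S(\tau)$ and $S(\tau')=-S(\tau)$ says that, in one of the two classes, the signs carrying each label sum to zero. By (3.1), this class has size $m\ge(1-o(1))\vartheta M\to\infty$. The probability of the event is $\prod_ke^{-mw_k}I_0(mw_k)$, where $I_0$ is the modified Bessel function. Since $\binom{2j}j^216^{-j}\le1/(2j+1)$,

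$$I_0(y)^2=\sum_{j\geq0}\binom{2j}j^2 16^{-j}\,\frac{(2y)^{2j}}{(2j)!}\le\frac{\sinh2y}{2y}\le\frac{e^{2y}}{1+2y}.$$

So the probability is at most $e^{-L(2m)}$, where $L(y)=\frac12\sum_k\log(1+yw_k)$. As $y\to\infty$, $L(y)$ is asymptotic to a positive constant times $y^{1/p}$. On the other hand, (3.2) and Jensen's inequality give

$$sN\sim\sum_k\mathbb E\mathfrak h_{n_k}\le L(9M/2).$$

Thus $L(2m)\ge(1-o(1))(4\vartheta/9)^{1/p}sN$. This is at least $c\sqrt N$, so it absorbs the factor $N^C$. We obtain (3.3).

For (3.4), condition on $(n_k)$. In the Poissonised model, $S_k(\tau')$ arises from $S_k(\tau)$ by reversing each of its $n_k$ signs independently with probability $(1-\rho)/2$. Here $\rho=q^p+O(1/N)$. Let $P_n$ be the transition matrix that this induces on the $n+1$ values of a sum of $n$ signs.

The elementary symmetric polynomials in the $n$ signs are eigenfunctions of $P_n$, with eigenvalues $1,\rho,\dots,\rho^n$. Reversing all signs replaces $\rho$ by $-\rho$. Taking traces,

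$$\sum_zP_n(z,\pm z)=\sum_{j=0}^n(\pm\rho)^j\le\frac1{1-|\rho|}.$$

On $\mathcal T$ we have $\pi(S(\tau))\le e^{-(s-\eta)N}$. So, for either sign, the conditional probability is at most

$$e^{-(s-\eta)N}\prod_{k:\,n_k>0}\ \sum_zP_{n_k}(z,\pm z)\le e^{-(s-\eta)N}(1-|\rho|)^{-\mathcal K},$$

and it vanishes unless $\mathcal K\le(\gamma+\eta)N$. ◇

*Proof of Theorem 3.1 (ii).* The first assumption of Theorem 2.4 is clear. For the second, we sum over $\tau'$. Up to sign, every $\tau'\ne\pm\tau$ is covered by Proposition 3.3. For each $u$ there are at most $2^{N\,\mathrm{ent}(u)}$ choices, where $\mathrm{ent}$ is the binary entropy in bits.

*The case $p\ge3$, $u\le1/10$.* Here $\vartheta\ge3u-6u^2+4u^3\ge2.44\,u$. The function $\mathrm{ent}(u)^3/u$ is increasing on $(0,1/10]$, because $2u\log\frac{1-u}u\ge-\log(1-u)$ there. Its value at $1/10$ is below $1.04$. Hence

$$\mathrm{ent}(u)^p\le\mathrm{ent}(u)^3\le1.04\,u\le4\vartheta/9 .$$

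By (3.3), each such $u$ contributes at most

$$\exp\big(-(s-\log2-o(1))(4\vartheta/9)^{1/p}N\big)\le e^{-c\sqrt N}.$$

*The case $p\ge3$, $u>1/10$.* Now $q\le4/5$. By (3.2) and $\log n\ge\Lambda_n-1$,

$$s/\gamma\ge\tfrac12(\log\pi+p-1)>1.57 .$$

The function $-q^{-2}\log(1-q^3)$ is increasing, and is below $1.13$ at $q=4/5$. Since $1.13/1.57<0.72<1/(2\log2)$,

$$-\gamma\log(1-q^p)\le\frac{sq^2}{2\log2}.$$

Also $\mathrm{ent}(u)\log2\le\log2-q^2/2$. By (3.4), on $\mathcal T$ each such $u$ contributes at most

$$N^C\exp\Big(-N(s-\log2)\Big(1-\frac{q^2}{2\log2}\Big)+C\eta N\Big).$$

For small $\eta$ this is exponentially small. So is $\mathbb P(\mathcal T^c)$, which is counted only once because $\mathcal T$ does not depend on $\tau'$.

*The case $p=2$.* We use the standard inequality $\mathrm{ent}(u)\le2\sqrt{u(1-u)}=\sqrt{2\vartheta}$. The assumption on $a$ means that $\frac23s>\sqrt2\log2$. So (3.3) bounds the contribution of every $u$ by $e^{-c\sqrt N}$.

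In all cases Theorem 2.4 applies with $\beta=1/3$. ◇

### 3.2. The SK model: the entropy bound is not sharp.

The restriction to $p\ge3$ in the exact threshold cannot be removed.

**Theorem 3.4.** *Let $p=2$. There is $a_*>a_2$ such that, for $a<a_*$ and every $x$, the REM property fails on a set of energies of positive measure.*

*Proof.* By Theorem 3.1 (i) we may assume $a\ge a_2$. We show that, given $\omega$, the coefficients $S_k$ are correlated enough to lose an entropy of order $N$.

We first check that $2\gamma>1$. The sequence $\Lambda_n-\log(n+\frac12)$ decreases to Euler's constant, so (3.2) gives $\mathfrak h_n\le\frac12(0.93+\Lambda_n)$. Use this for $n\ge2$, together with $\nu_1=\frac12$ and $\mathfrak h_1=\log2$. Then

$$s/\gamma\le\tfrac12\log2+\tfrac12\big(\tfrac12\cdot0.93+\tfrac32\big)<1.33 .$$

Since $s\ge\log2$, we get $2\gamma>1.04$. Fix $n_0$ and $\epsilon\in(0,\frac14)$, independent of $a$, such that

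$$\lambda:=2\gamma\sum_{n\le n_0}\nu_n-2\epsilon\ge1.02 .$$

View the sets $A$ as edges. Among the edges whose label occurs only once, choose $\lfloor\epsilon N\rfloor$ *test edges* at random. By Proposition 3.2, this is possible outside an event of probability $e^{-cN}$. Let $G$ be the graph formed by the other edges with $n_{\kappa_A}\le n_0$.

Let $\sigma$ be a uniform spin configuration, and let $U$ contain each site independently with probability $\eta$. By the *data* we mean $\omega$, the test edges, $U$, the spins in $U$, and the $S_k(\sigma)$ for all labels other than those of test edges. We estimate $\sigma_i$ from the data by

$$f_i=\frac1{\eta\lambda^r}\sum\ \sigma_j\prod_{A\in\text{path}}\frac{\varepsilon_AS_{\kappa_A}(\sigma)}{n_{\kappa_A}} .$$

The sum runs over the self-avoiding paths of length $r$ in $G$ from $i$ to a site $j\in U$.

In $\sigma_if_i$, each path contributes the product of the weights $B_A=\varepsilon_A\sigma_AS_{\kappa_A}/n_{\kappa_A}$. Given the labels, weights of edges with different labels are independent. If $n_{\kappa_A}=n$, then $\mathbb EB_A=\mathbb EB_A^2=1/n$.

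Given $(n_k)$, the edges of $G$ and the test edges are placed uniformly in the complete graph. Take a random test edge $\{i,j\}$. By Proposition 3.2, the depth-$r$ neighbourhoods of $i$ and $j$ in $G$ converge to two independent Poisson Galton–Watson trees. The mean number of child edges with $n_{\kappa_A}=n$ is $2n\gamma\nu_n$, reduced by $2\epsilon$ when $n=1$. With probability tending to one, all labels in the two neighbourhoods are different.

It follows that $(\sigma_if_i,\sigma_jf_j)$ converges in law to an i.i.d. pair $(Z_r,Z'_r)$. The variable $Z_r$ is a compound Poisson sum of terms $\lambda^{-1}BZ_{r-1}$, so

$$\mathbb EZ_r=1,\qquad\mathbb EZ_r^2=1+\lambda^{-1}\mathbb EZ_{r-1}^2,\qquad\mathbb EZ_0^2=1/\eta .$$

Since $\lambda/(\lambda-1)\le51$, we can choose $r=r(\eta)$ with $\mathbb EZ_r^2\le52$. Let $\psi$ be the truncation to $[-C_0,C_0]$, where $C_0=2\cdot52^2$. Then

$$\mathbb E[\sigma_i\sigma_j\psi(f_if_j)]\to\mathbb E\psi(Z_rZ_r')\ge1-\mathbb E(Z_rZ'_r)^2/C_0\ge\tfrac12 .$$

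So $\mu_{ij}=\mathbb E[\sigma_i\sigma_j\mid\text{data}]$ satisfies $\mathbb E|\mu_{ij}|\ge1/(2C_0)-o(1)$. This bound does not depend on $\eta$.

We now bound the entropy of $S(\sigma)$ given $\omega$. Reveal first the spins in $U$, then the non-test coefficients, and finally the test coefficients. A non-test coefficient costs at most $\mathfrak h_{n_k}$ on average over the signs. A test coefficient costs at most $\log2-\mu_{ij}^2/2$. Also $\sum_k\mathbb E\mathfrak h_{n_k}=\mathbb E\mathcal I=(s+o(1))N$, by Proposition 3.2 and the bound $\mathcal I\le M\log2$. Letting $N\to\infty$ and then $\eta\downarrow0$ gives

$$\limsup_N N^{-1}\,\mathrm{Entropy}(S(\sigma)\mid\omega)\le s-c_0,\qquad c_0=\epsilon/(8C_0^2).$$

Define $a_*$ by $s=\log2+c_0$, and let $a<a_*$. Let $D(\sigma)$ be the number of spin configurations with the same vector $S$ as $\sigma$. The entropy bound says that $\mathbb E\log D(\sigma)\ge cN$. Since $D$ is even and at most $2^N$, the probability that $D\ge4$ is bounded below. Therefore

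$$\mathbb E\mathcal N_N/|\mathcal C|\le\mathbb E[2/D(\sigma)]\le1-c,$$

and Lemma 2.5 (ii) completes the proof. ◇

### 3.3. $p$-spin models: the optimal Fourier condition.

**Theorem 3.5.** *Let $p\ge2$.*

*(i) If the couplings are centred with finite variance and $(\log t)^{p-1}(1-|\phi(t)|)\to\infty$ as $t\to\infty$, then the REM property holds at every $E$.*

*(ii) There is a bounded symmetric law with $\liminf_{t\to\infty}(\log t)^{p-1}(1-|\phi(t)|)>0$ for which it fails at almost every $E$.*

**Remark:** Part (i) covers every centred law of finite variance that satisfies Cramér's condition $\limsup_{t\to\infty}|\phi(t)|<1$. The centred Cantor distribution is an example.

*Proof.* (i) The hypothesis excludes lattice laws, so $|\phi|<1$ on $(0,\infty)$. Consequently

$$(\log T)^{p-1}\inf_{1\le t\le T}(1-|\phi(t)|)\to\infty\qquad(T\to\infty).\tag{3.5}$$

Taking $T=K/\Delta$ shows that, on $[1,K/\Delta]$, $|\phi|^{\theta M}$ is smaller than any exponential in $N$. This gives (2.3).

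For (2.4), fix a large $B$. Given $m$, put

$$\alpha=Bm^{1/p-1},\qquad T=e^{Bm^{1/p}},\qquad V=\{t:1-|\phi(t)|^2\le\alpha\}.$$

Outside $V$ we have $|\phi|^m\le T^{-1/2}$. Now $|\phi|^2$ is a real characteristic function, and $1-\cos(y-y')\le2(1-\cos y)+2(1-\cos y')$. So any $t,t'\in V$ satisfy $1-|\phi(t-t')|\le4\alpha$.

Since $\alpha(\log T)^{p-1}=B^p$, (3.5) shows that $|t-t'|\notin[1,T]$ once $m$ is large. Each interval of length $T$ thus meets $V$ in measure at most $1$. Therefore

$$Q_K(m)\le\Delta+2Ke^{-Bm^{1/p}/2}\qquad(m\ge m_0(B)).\tag{3.6}$$

By A(ii), the term $\Delta$ contributes $o(1)$ to (2.4) if $\theta$ is small.

For small $\theta$, (3.1) also shows that each member of a tuple in (2.4) comes from a $\sigma$ with at most $N/(2k)$ negative spins. Let $j\in[1,N/2]$ be the number of sites at which at least one of these $k$ configurations is negative. Counting the sets $A$ that contain exactly one such site gives

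$$|\underline\tau|\ge j\binom{N-j}{p-1}\ge cjN^{p-1}.$$

The number of tuples with a given $j$ is at most $\binom Nj2^{kj}\le\exp(C(jN^{p-1})^{1/p})$. For large $B$, the second term of (3.6) therefore also contributes $o(1)$. Theorem 2.3 applies.

(ii) Take the law (2.6) with $0<a<a_p$. By Theorem 3.1 (i), it is enough to verify the bound on $\phi$ for some $x$.

Let $X_n(t)=\sum_{n<k\le2n}(1-|\cos tx_k|)$. There is $c_1>0$ such that $\mathbb E_xX_n(t)\ge2c_1n$ for all $t\ge1$. By Hoeffding's inequality, the set of $x$ with $X_n(t)<c_1n$ has measure at most $e^{-2c_1^2n}$.

The function $X_n$ is $2n$-Lipschitz. Take a union bound over a grid of mesh $c_1/4$ and apply the Borel–Cantelli lemma. For almost every $x$ and all large $n$, we get $X_n\ge c_1n/2$ on $[1,e^{c_1^2n}]$. On this interval, $1-|\phi(t)|\ge cn^{1-p}$. ◇

### 3.4. Short range spin glasses.

Finally, let $\mathcal A_N$ be the set of $M=dN$ edges of the $d$-dimensional torus with $N=L^d$ sites. Assumption A(i) follows from the bounded differences inequality. Assumption A(ii) follows by counting all sets of at most $\theta M$ edges.

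Here discrete laws do fail, as expected in [BK]. For a law with masses $w_k$,

$$\mathbb E\log\mathcal N_N\le\sum_k\log(1+Mw_k)=o(N).$$

By Lemma 2.5 (ii), the REM property cannot hold at almost every energy. The decay of $\phi$ that suffices is nevertheless only logarithmic.

**Theorem 3.6.** *Let $d\ge2$.*

*(i) If the couplings are centred with finite variance and $|\phi(t)|=o((\log t)^{-1/(2d)})$ as $t\to\infty$, then the REM property holds at every $E$.*

*(ii) For each $\alpha>0$ there is a symmetric law with a density, with all moments finite, and with $\phi(t)\sim\alpha(\log t)^{-1/(2d)}$, for which it fails at every $E$.*

*Proof.* (i) We have $\sup_{t\ge1}|\phi|<1$ and $\sup_{t\ge N}|\phi|\to0$. Splitting the integral at $t=N$ gives (2.3). Splitting at $2^{N/2}$ gives

$$Q_K(m)\le2^{N/2}\Delta+K\epsilon_N^m,\qquad\text{where }N\epsilon_N^{2d}\to0 .$$

By A(ii), the first term contributes $o(1)$ to (2.4) if $\theta$ is small.

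For the second term we use a Peierls argument. Call two edges adjacent if they lie on a common plaquette. An element of $\bar{\mathcal C}$ has an even number of negative edges on each plaquette. So a negative edge has at least $2d-2$ negative neighbours, one on each plaquette that contains it.

Take two of these neighbours, $f$ and $f'$, from opposite plaquettes. They are not adjacent to each other. The component therefore contains $f$, at least $2d-2$ neighbours of $f$, and $f'$. Hence every component of the set counted by $|\underline\tau|$ has at least $2d$ edges.

There are at most $MC^m$ connected sets of $m$ edges. It follows that

$$\sum_{\underline\tau\in\bar{\mathcal C}^k:\ |\underline\tau|>0}\epsilon_N^{|\underline\tau|}\le\exp\Big(M\sum_{m\ge2d}(2^kC\epsilon_N)^m\Big)-1\to0 .$$

Theorem 2.3 applies.

(ii) Let $J=Ze^{-T}$, where $Z$ is standard Gaussian and $T\geq0$ is independent of $Z$, with $\mathbb P(T>y)=\min(1,\alpha y^{-1/(2d)})$. Then $\phi(t)=\mathbb E\exp(-t^2e^{-2T}/2)$. Comparing $T$ with $(1\pm\epsilon)\log t$ gives the stated asymptotics.

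We have $\mathbb P(|J|\le e^{-N})\ge cN^{-1/(2d)}$, and the torus contains at least $N/(2d+1)$ pairwise non-adjacent sites. So, with probability at least some $c_0>0$, there is a site whose $2d$ couplings are all at most $e^{-N}$ in absolute value. Flipping the spin at this site gives a different element of $\Sigma_N$ and changes $H$ by at most $4de^{-N}=o(\Delta)$. On this event, every point of $\mathcal P_N$ has a second point within distance $o(1)$.

Suppose that $\mathcal P_N$ converged to the Poisson process, and choose $b$ with $e^{-b}<c_0/2$. Then, with probability at least $c_0/2-o(1)$, the interval $[0,b+1]$ would contain two points at distance $o(1)$. This is impossible, because the Poisson process has no multiple points. ◇
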